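# A Nearly Optimal Algorithm for Isomorphism Inference under Partial Information

Claude

*Autonomous unpublished manuscript*

An unknown bijection between two sets of $n$ elements is to be inferred from the images of chosen subsets. An arbitrary list of possible images for each element is known in advance. Counting gives a lower bound $h$, depending on the lists, on the number of samples required. A randomized polynomial time algorithm is presented which never errs and uses $h+O(\sqrt{\log n})$ samples on average, for every system of lists and every bijection consistent with it. The term $\sqrt{\log n}$ is shown to be necessary. Deterministic algorithms, and algorithms which choose their subsets in advance, may need $\Omega(\log n)$ samples even when $h\le 1$.

## 1. INTRODUCTION

An inference algorithm seldom starts from complete ignorance, and what it already knows should reduce the data it needs. Flanagan (1986) determined the data needed to infer a bijection when nothing is known: $\lceil\log_2 n\rceil$ well chosen samples, or about $2\log_2 n$ random ones. He closed by asking for efficient representations of knowledge in more general domains. Here the knowledge may be any set of excluded pairs.

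Consider his box, in which $n$ switches control $n$ lights, one each. In a trial we set the switches and see which lights come on. Now let the box come with a smudged wiring diagram, from which we can read only a list of possible lights for each switch. Some lists may be short and others long, and finding one wire may settle many others by elimination. How many trials does this particular diagram call for, and can they be planned efficiently?

We show that the answer is the counting bound, up to an additive term of order $\sqrt{\log n}$, and that this order cannot be reduced. A single polynomial time algorithm comes this close to the best algorithm designed for each diagram, even one with unlimited time. Whenever the optimum is large compared with $\sqrt{\log n}$, the ratio to the optimum is $1+o(1)$.

The corresponding question for comparisons is sorting under partial information. Fredman (1976) approached its counting bound within an additive term, and Kahn and Kim (1995) came within a constant factor in polynomial time; see also Cardinal et al. (2013). For the box, the case of no information goes back to the separating systems of Rényi (1961). Hidden matchings have also been studied with questions having one-bit answers (Alon et al., 2004; Mande, Sanyal, and Zamaraev, 2025). General methods of exact learning (Hegedüs, 1995) lose a factor logarithmic in the number of candidates, which can here be of order $n\log n$. We know of no earlier method that comes within $o(\log n)$ of the counting bound for all lists.

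Several tools are borrowed. We use the permanent inequality of Schrijver (1998) in the form due to Gurvits (2011), and duality for the assignment problem. Building a sparse subgraph from repeated matchings is familiar from Blum et al. (2015). Using random choices to leave only small components is due to Beck (1991). The balance of $\sqrt{\log n}$ stages against a factor $2^{\sqrt{\log n}}$ per stage occurs in distributed algorithms (Barenboim et al., 2016).

## 2. DEFINITIONS AND NOTATION

Let $D$ be a set of $n\ge2$ *switches* and $R$ a set of $n$ *lights*. The lists form a bipartite graph $B$ between $D$ and $R$. A *candidate* is a perfect matching of $B$, regarded as a bijection from $D$ to $R$. The unknown isomorphism $F$ is a candidate. A *sample* is a pair $(X,F(X))$ with $X\subseteq D$. We write $\log$ for the logarithm to base two and $\ln$ for the natural logarithm.

For $S\subseteq D$ and $T\subseteq R$, let $B[S,T]$ be the induced subgraph and $N(S,T)$ its number of perfect matchings. The pair $(S,T)$ is *closed* if $S\neq\emptyset$ and some candidate maps $S$ onto $T$. Define

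$$h=h(B)=\max_{(S,T)\text{ closed}}\frac{\log N(S,T)}{|S|}.$$

If $(S,T)$ is closed, every closed pair of $B[S,T]$ is closed in $B$. Hence $h(B[S,T])\le h(B)$.

For the complete bipartite graph, $h=(\log n!)/n=\log n-O(1)$. Long lists do not by themselves make $h$ large. Let $L_m$ have switches $0,\dots,m$ and lights $1,\dots,m+1$, with $x$ joined to $y$ when $x\le y$. Following a candidate from switch $0$ gives an increasing path

$$0\to a_1\to\cdots\to a_s\to m+1,$$

and all other elements must be fixed. We call this candidate $F_A$, where $A=\{a_1,\dots,a_s\}$. A candidate is determined by its fixed points, so at most $2^{|S|}$ candidates agree outside $S$. Thus $h(L_m)\le1$. The same holds for disjoint unions of these graphs.

## 3. THE INFERENCE MODEL

An inference algorithm is given $B$. It repeatedly chooses $X$ and receives $F(X)$, and finally outputs $F$. It may toss coins, and $F$ is fixed before the coins are tossed.

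A graph represents such knowledge exactly. After a sample $(X,Y)$, delete the edges between $X$ and $R-Y$ and those between $D-X$ and $Y$. The remaining perfect matchings are precisely the candidates consistent with the sample. Flanagan's partitions are the case in which $B$ is a disjoint union of complete bipartite graphs.

**Theorem 1.** *An algorithm which never errs uses at least $h$ samples on average for some candidate. An algorithm which uses at most $t<h-1$ samples errs with probability greater than $1/2$ for some candidate.*

**Proof.** Let $(S,T)$ attain $h$. Fix a matching outside $(S,T)$, and let $F$ be uniform among its $2^{h|S|}$ extensions. For fixed coins, the algorithm is a decision tree with at most $2^{|S|}$ branches at each node. If it is always correct, its average depth is at least $h$ by the noiseless coding theorem. If its depth is at most $t$, it is correct with probability at most $2^{(t-h)|S|}$. Now average over the coins. ∎

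## 4. THREE DEDUCTIONS

First, suppose $S_1,\dots,S_r$ are disjoint sets whose images are known. If $X_i\subseteq S_i$ and $X=\bigcup X_i$, then $F(X_i)=F(X)\cap F(S_i)$. This is Flanagan's intersection rule. It lets procedures working on different $S_i$ run in parallel, with one sample serving them all.

Second, suppose each switch holds a binary string. We *send* the strings by asking, for $t=1,2,\dots$, for the image of the set of switches whose $t$th bit is one. Each light then *receives* the string of its own switch, at a cost of one sample per bit.

Third, wrong guesses can sometimes be removed in order. In $L_4$, let $F=F_{\{2,3\}}$, and let each light $y\le4$ *point* to switch $y$ as its guess. No light points to switch $0$, so we ask for its image and obtain light $2$. When that light is removed, nothing points to switch $2$. Asking for its image gives light $3$, and asking for the image of switch $3$ gives light $5$. The two remaining pointers are correct.

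To use the third deduction in general we need good guesses, and we need the wrong guesses to form no cycles. The next section provides both.

## 5. THE SPARSE PART OF THE GRAPH

Put $\varphi(z)=(1-z)\ln(1-z)$, with $0\ln0=0$. We use the following result (Schrijver, 1998; Gurvits, 2011; Gurvits and Samorodnitsky, 2014). If $M$ is a nonnegative square matrix and $P$ is a doubly stochastic matrix which vanishes wherever $M$ does, then

$$\ln\operatorname{per}M\ \ge\ \sum_{i,j}\Big(P_{ij}\ln\frac{M_{ij}}{P_{ij}}+\varphi(P_{ij})\Big).\tag{1}$$

Terms with $P_{ij}=0$ are zero.

**Lemma 1.** *Let $B$ have $m$ switches. If the union $E_0$ of $J$ candidates has $\theta Jm$ edges, then $J\le e^3\,2^{h}\,\theta^{-4}$.*

**Proof.** Let $Q$ be the matrix equal to $1/J$ on $E_0$ and zero elsewhere. The average of the $J$ permutation matrices is $Q+W$, with $W$ nonnegative. If the support of $W$ contains a cycle, alternately add and subtract a common amount around it until an entry vanishes. This preserves row and column sums. We may therefore assume that the support of $W$ is a forest $E_1$ in $B$, and that $P=Q+W$ is doubly stochastic.

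Put $\lambda=\theta^2 2^{-h}$ and $M=\lambda\mathbf 1_{E_0}+\mathbf 1_{E_1}$. We estimate $\operatorname{per}M$ in two ways.

Expand the permanent according to the sets $S,T$ matched by the first summand. A forest has at most one perfect matching, so the complementary sets contribute a factor zero or one. If a term with $S\ne\emptyset$ is nonzero, then $(S,T)$ is closed. Hence

$$\operatorname{per}M\le\sum_s\binom ms^2(\lambda2^h)^s\le(1+\theta)^{2m}\le e^{2\theta m}.\tag{2}$$

For the lower bound, note that $\varphi$ is convex, $\varphi(0)=0$, and $\varphi(z)\ge-z$. Thus $\varphi(P_a)\ge\varphi(W_a)-Q_a$ for each edge $a$. Applying the log-sum inequality to the first term of (1) gives

$$\ln\operatorname{per}M\ge\theta m\big(\ln(\lambda J)-1\big)+\sum_{a\in E_1}\big(-W_a\ln W_a+\varphi(W_a)\big).\tag{3}$$

Let $q_v$ be the sum of $Q$ at vertex $v$. This number and the entries of $W$ at $v$ form a probability distribution; let $H_v$ be its entropy. Let $H_a$ be the entropy of $(W_a,1-W_a)$. Both are taken with natural logarithms. Then $H_a\le H_v$ whenever $v$ is an end of $a$.

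Root each tree of $E_1$, and assign each edge to its end farther from the root. Different edges get different vertices, so $\sum_vH_v-\sum_aH_a\ge0$. Written out, this says that the last sum in (3) is at least $\sum_vq_v\ln q_v$. The $2m$ numbers $q_v$ have mean $\theta$, so by convexity this is at least $2\theta m\ln\theta$.

Comparing (2) and (3) now gives $\ln(\lambda J)-1+2\ln\theta\le2$, which is the assertion. ∎

Given an integer *rank* $p(v)$ for each vertex, call an edge *flat* if its ends have equal rank, and *steep* otherwise.

**Lemma 2.** *Let $B$ have $m$ switches, and let $0<\delta<1$. Without knowing $h$, one can find ranks in polynomial time such that*

1. *$p(x)\ge p(y)$ for every edge from a switch $x$ to a light $y$;*
2. *no vertex is on more than $21\cdot2^h\delta^{-4}$ flat edges;*
3. *every candidate has at most $\delta m$ steep edges.*

**Proof.** Start with $E_0$ empty. While some candidate has more than $\delta m$ edges outside $E_0$, add its edges to $E_0$. Each step is an assignment problem, and there are at most $m^2$ steps. If $J$ candidates are added, Lemma 1 applies with $\theta>\delta$. Every degree in $E_0$ is therefore at most $J\le21\cdot2^h\delta^{-4}$.

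Give weight zero to the edges of $E_0$ and weight one to the others. Every candidate has weight at most $\delta m$. By Egerváry's duality theorem, the Hungarian method (Kuhn, 1955) finds integers $p(v)$ such that $p(x)-p(y)$ is at least the weight of each edge $xy$, and

$$\sum_xp(x)-\sum_yp(y)\le\delta m.$$

This gives property 1. Flat edges belong to $E_0$, which gives property 2. The displayed difference is the sum of $p(x)-p(y)$ over the edges of any candidate, which gives property 3. ∎

## 6. OVERVIEW OF THE ALGORITHM

From now on let $k=\lceil\sqrt{\log n}\,\rceil$, so that $n\le2^{k^2}$. Each switch $x$ is given two independent uniformly random strings: $\alpha(x)$, of length $\lceil\log 2n\rceil+10k$, and $\beta(x)$, of length $15k$.

The algorithm is shown in Fig. 1. A call SOLVE$(S,T,b)$ is made when $T=F(S)$ is known and the switches of $S$ have sent $b$ bits of $\alpha$. It finds the flat edges of $F$ and passes the other switches to smaller calls. The strings $\alpha$ and $\beta$ are shared by all levels of the recursion, so their cost is paid only once.

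```text
Algorithm INFER
 1. Choose α(x) and β(x) for every switch x
 2. Send β
 3. SOLVE(D, R, 0)

SOLVE(S, T, b)
 4. If |S| = 1, output (S, T) and stop
 5. Rank B[S,T] by Lemma 2, with δ = 2^(-k)
    E = the flat edges;  Δ = the largest degree in E
 6. b = max(b, ⌈log 2Δ⌉ + 10k)
    Send those of the first b bits of α not yet sent from S
 7. E' = {xy in E : y has received the first b bits of α(x)}
 8. In each component of E' with s ≥ 1 switches, give them distinct
    words 1^d 0 z, where d = ⌈log s⌉ and z has d bits
 9. Send the words
10. As soon as a word w is complete, start PEEL(S_w, F(S_w)),
    where S_w is the set of switches holding w

PEEL(S', T')
11. Each y in T' points to its E'-neighbor x in S',
    provided x exists and y has received β(x)
12. While U = {x in S' : no light of T' points to x} is nonempty {
13.     Ask for F(U)
14.     S' = S' - U;  T' = T' - F(U)
15.     Start SOLVE(U, F(U), b), without waiting for it }
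16. Output the remaining pointers
```

**FIGURE 1**

Line 5 uses the induced subgraph of the original $B$, with no edges deleted. In line 8 an isolated switch counts as a component. All choices after line 1 follow fixed rules. All procedures which have been started run in parallel.

## 7. OPERATION OF THE ALGORITHM

No word in line 8 is a proper prefix of another. Thus $F(S_w)$ is known as soon as $w$ has been sent, and $S_w$ can leave while longer words are still being sent. The active procedures always work on disjoint sets with known images, as Section 4 requires. The set $S_w$ has at most one switch from each component of $E'$, so the neighbor in line 11 is unique.

Call a switch $x$ flat or steep according to its edge $xF(x)$. Within a call of PEEL, let $f(x)$ be the $E'$-neighbor of $F(x)$ in $S'$, if there is one. The light $F(x)$ points to $f(x)$ exactly when $\beta(x)=\beta(f(x))$.

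If $x$ is flat, then $f(x)=x$. If $x$ is steep and $f(x)$ exists, then

$$p(f(x))=p(F(x))<p(x).\tag{4}$$

We can therefore define the *height* of the steep switches in order of decreasing rank. The height of $x'$ is one more than the greatest height of a switch whose light points to $x'$, or one if there is no such switch.

**Lemma 3.** *The $j$th set $U$ removed by PEEL consists of the steep switches of height $j$. Algorithm INFER always outputs $F$, and runs in polynomial time.*

**Proof.** A light is removed together with its own switch. The light of a flat switch points to that switch, so neither is ever removed. A steep switch is removed in the first step after all lights pointing to it have gone. By (4) and induction, the number of this step is its height. Line 16 therefore outputs exactly the flat edges of $F$ in the original $S'$.

By Lemma 2, each call started at line 15 has at most $2^{-k}|S|$ switches. Thus at most $k$ nested calls get past line 4, and every edge of $F$ is eventually output. Calls at the same depth have disjoint sets of switches, and each takes polynomial time. ∎

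Fix a switch $x_0$, and consider the chain of calls which contain it and pass line 4. In the $i$th call, let its word have length $2d_i+1$. Let $j_i$ be its height, with $j_i=0$ if it is flat. Let $b^*$ be the last value of $b$ on the chain. Since procedures run in parallel, the number of samples used is the maximum over $x_0$ of

$$15k+b^*+\sum_i(2d_i+1)+\sum_ij_i.\tag{5}$$

## 8. REUSING RANDOM STRINGS

The sets passed to later calls depend on $\alpha$ and $\beta$, so the strings cannot be treated as fresh. We control this dependence by a game.

There are $n$ points holding independent uniformly random strings of a common length. A deterministic *observer* plays at most $k$ rounds. It begins a round by choosing a prefix length $b$ and a graph on the points of maximum degree at most $2^{b-10k}$. It then *tests* some edges of this graph, one at a time. A test is positive if the two strings agree in their first $b$ bits. Every choice may depend on all earlier outcomes.

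A *cluster* is a component of the graph of all positive tests so far. The state of the game is *small* if no cluster has more than $2^{5k}$ points.

**Lemma 4.** (a) *Condition on a history of outcomes whose state is small. Take $r$ pairs of points which form a forest when the clusters are contracted. For any prefix length $b$, the probability that all $r$ pairs agree in their first $b$ bits is at most $2^{(1-b)r}$.*

(b) *The final state is small with probability at least $1-n^{-3}$.*

**Proof.** Part (a). The conditional distribution is uniform on the assignments of strings consistent with the outcomes. Let the cluster $C$ be a leaf of the forest. Put two assignments in the same class if one is obtained from the other by adding a common string, bitwise modulo two, to all points of $C$.

Within a class, only tests with exactly one end in $C$ can change. In the history, all these tests were negative. Such a test of length $b'$ excludes a fraction $2^{-b'}$ of the class. Altogether they exclude a fraction at most

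$$k\cdot2^{5k}\cdot2^{-10k}\le 1/2.$$

So if a class contains a consistent assignment, at least half of it is consistent.

The forest pair meeting $C$ agrees on a fraction $2^{-b}$ of each class, and the other pairs are unaffected. Removing this pair thus accounts for a factor at most $2^{1-b}$. Induction on $r$ finishes the proof.

Part (b). Stop the observer after the first round whose state is not small. Let $\Phi=\sum_C|C|^k$, summed over the clusters. Initially $\Phi=n$.

Consider a round starting in a small state. When the old clusters are contracted, its graph becomes a multigraph of maximum degree at most $g=2^{b-5k}$. There are at most $(4g)^{r}$ trees with $r$ edges through a given vertex: choose one of at most $4^r$ rooted plane shapes, and then choose each edge. By (a), the probability that a given cluster merges with exactly $r$ others is at most

$$(4g)^r2^{(1-b)r}=(8\cdot2^{-5k})^r.$$

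Charge each new cluster to a largest old cluster $C$ within it. If it contains $r+1$ old clusters, its contribution to $\Phi$ is at most $(r+1)^k|C|^k\le2^{kr}|C|^k$. The expected new value of $\Phi$ is therefore at most

$$\Phi\sum_{r\ge0}(8\cdot2^{-4k})^r\le2\Phi.$$

The final expectation is at most $2^kn$. A state which is not small has $\Phi>2^{5k^2}$. By Markov's inequality its probability is at most $2^{k+k^2-5k^2}\le n^{-3}$. ∎

## 9. DATA EFFICIENCY

**Theorem 2.** *For every graph $B$ and every candidate $F$, algorithm INFER uses at most*

$$h(B)+44\big\lceil\sqrt{\log n}\,\big\rceil+7$$

*samples with probability at least $1-3n^{-2}$. Its expected number of samples is at most $h(B)+O(\sqrt{\log n})$.*

**Proof.** Fix $F$. The observers below are used only in the analysis, and may know $F$. We bound the three variable terms of (5).

*The bits of $\alpha$.* Every call is made on a closed pair, so Lemma 2 gives $\Delta\le21\cdot2^{h+4k}$. Thus

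$$b^*\le h+14k+7.\tag{6}$$

*The words.* Fix $\beta$ and a switch $x_0$. An observer of $\alpha$ follows the chain of $x_0$, with one round for each call. It uses the length $b$ of line 6, and tests $x$ against $F^{-1}(y)$ for every $xy\in E$ with $y\ne F(x)$. This graph has maximum degree at most $2\Delta\le2^{b-10k}$.

The outcomes determine $E'$. Together with $F$ and $\beta$, they therefore determine the next call on the chain, so this is a legal observer. By Lemma 4(b), with probability at least $1-n^{-2}$ its final state is small for every $x_0$.

Let $S_i'$ be the set $S_w$ containing $x_0$ in the $i$th call. We claim that after round $i$ every cluster $C$ satisfies

$$|C|\ \ge\ |C\cap S_i'|\prod_{l\le i}2^{d_l-1}.\tag{7}$$

This holds for $i=0$ with $S_0'=D$. The inequality for $i-1$ is preserved when clusters merge, since both sides are additive. It is also preserved when $S_{i-1}'$ is replaced by its subset $S$, the set of the $i$th call.

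After round $i$, the switches of each component of $E'$ lie in one cluster. Indeed, each $E'$-neighbor of a light $y$ either is $F^{-1}(y)$ or has tested positive against it. The members of $S_i'$ lie in different components, each with more than $2^{d_i-1}$ switches. Hence $|C\cap S|\ge2^{d_i-1}|C\cap S_i'|$, proving (7).

Apply (7) to the cluster of $x_0$. In a small state we get $\sum(d_i-1)\le5k$, and so

$$\sum_i(2d_i+1)\le13k.\tag{8}$$

*The heights.* Now fix $\alpha$. An observer of $\beta$ can follow a chain of calls as follows. The map $f$ in the next call of PEEL is determined by $\alpha$, $F$ and the preceding sets on the chain. The graph for the round consists of the pairs $\{x,f(x)\}$ of steep switches, and the prefix length is $15k$. If this graph has a degree above $2^{5k}$, the observer gives up.

Otherwise it takes the steep switches $x'$ in order of decreasing rank. By (4), the heights in $f^{-1}(x')$ are already known. It tests $x'$ against the members of this set in order of decreasing height, *stopping at the first positive test*. This determines the height of $x'$, and in the end determines the next set on the chain.

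The positive tests of the round form disjoint paths, along each of which the height rises by one at every step. Suppose that each old cluster contained at most one switch of the current set. Then each new cluster meets that set in at most one such path, and so contains at most one switch of any given height. By induction,

$$\text{the switches of the current call lie in different clusters.}\tag{9}$$

Apply Lemma 4(b) to the observer following each $x_0$. With probability at least $1-n^{-2}$, all these observers end in small states. Every edge of their graphs is a positive test for the corresponding observer of $\alpha$, so none gives up if the states for $\alpha$ are small. Let $\mathcal E$ be the event that all observers of both kinds end in small states. Then $\Pr(\mathcal E)\ge1-2n^{-2}$.

A *route* $\omega=(w_1,j_1,\dots,w_l,j_l)$, with $l\le k$ and all $j_i\ge1$, names a set $S_\omega$. Start with $D$, and at stage $i$ keep the switches with word $w_i$ and height $j_i$. The set is empty if there is no such call. Call $\omega$ *good* if the observer of $\beta$ following it does not give up and ends in a small state. On $\mathcal E$, every route with $S_\omega\neq\emptyset$ is good, since it is an initial part of the chain of some switch.

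Put $Z_\omega=|S_\omega|$ if $\omega$ is good, and $Z_\omega=0$ otherwise. Condition on the history of the observer following $\omega$. This fixes $Z_\omega$ and, if $\omega$ is good, all the maps $f$ of the next call.

A switch of height $j$ in that call is the end of a path $x,f(x),\dots,f^{j-1}(x)$ of distinct switches with equal $\beta$. There is at most one such path for each starting switch $x\in S_\omega$. By (9) and Lemma 4(a), its strings are equal with probability at most $\varepsilon^{j-1}$, where $\varepsilon=2^{1-15k}$. An extension of $\omega$ can be good only if $\omega$ is good. Hence

$$\sum_w\mathbb E\,Z_{(\omega,w,j)}\le\varepsilon^{j-1}\,\mathbb E\,Z_\omega.$$

Fix $j_1,\dots,j_l$, and let $u=\sum(j_i-1)$. Iterating this inequality shows that some good route with these heights has a nonempty set with probability at most $n\varepsilon^u$. There are at most $2^{u+k}$ sequences of heights with a given $u$. The probability that this happens for any $u\ge k$ is thus at most

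$$\sum_{u\ge k}n\,2^{u+k}\varepsilon^u\le n\,2^{k+1}\,2^{-13k^2}\le n^{-2}.$$

Therefore, with probability at least $1-3n^{-2}$, every chain satisfies both (8) and $\sum j_i\le2k$. Substituting these bounds and (6) in (5) gives $h+44k+7$.

Finally, a height is at most the size of its call, and these sizes decrease geometrically. The other terms of (5) are always $O(k\log n)$. So the algorithm never uses more than $O(n)$ samples, and the bound on the expectation follows. ∎

## 10. THE ADDITIONAL SAMPLES REQUIRED

We now show that the term $\sqrt{\log n}$ cannot be removed, and that both coins and adaptive choices are needed to attain it.

**Theorem 3.** *For every $n\ge 64$, each of the following holds for some graph with $n$ switches and $h\le1$.*

(a) *Every deterministic algorithm needs at least $\log n-1$ samples for some candidate.*

(b) *Every randomized algorithm using at most $\sqrt{\log n}-2$ samples succeeds with probability at most $1/e$ for some candidate.*

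(c) *Every randomized algorithm which chooses at most $\frac13\log n-2$ sets, all in advance, succeeds with probability at most $1/e$ for some candidate.*

**Proof.** Part (a). We describe an adversary for $L_m$. It keeps a set $A$, its largest element $u$ (zero if $A$ is empty), and a set $Z\subseteq\{u+1,\dots,m\}$. It maintains two conditions:

- All answers so far are those of $F_A$.
- Every question so far contains all or none of $\{u\}\cup Z$.

For $Z'\subseteq Z$, the candidate $F_{A\cup Z'}$ differs from $F_A$ only by permuting the images of $\{u\}\cup Z$. It is therefore consistent with every answer. Initially $A=\emptyset$ and $Z=\{1,\dots,m\}$.

Given a question $X$, replace $Z$ by the larger of $Z\cap X$ and $Z-X$. Move its least element into $A$, and answer $F_A(X)$. Both conditions are preserved, and $|Z|+2$ falls by a factor of at most two.

If $m+2>2^{t+1}$, then $Z$ is still nonempty after $t$ questions. Two candidates, given by sets of sizes $t$ and $t+1$, have then not been distinguished. Taking $m=n-1$ proves (a).

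Part (b). Let $t=\lfloor\sqrt{\log n}\rfloor-2$ and $m=2^{t+1}-1$. Let $V$ consist of the candidates $F_A$ of $L_m$ with $|A|\le t+1$, and put $v=|V|\le(m+1)^{t+1}$. Take $v$ disjoint copies of $L_m$. They have at most $2^{(t+1)(t+2)}\le n$ switches, and we add isolated edges to reach $n$. Choose $F$ on each copy independently and uniformly from $V$.

For any family $V'$ of candidates, let $\ell(V',t)$ be the greatest number of different sequences of answers that a deterministic strategy with $t$ questions can obtain on it. The adversary shows that $\ell(V,t)\le v-1$.

For families on disjoint graphs,

$$\ell(V_1\times\cdots\times V_r,\,t)\le\prod_i\ell(V_i,t).$$

To see this, use induction on $t$. The first question divides each $V_i$ into subfamilies $V_i^a$, according to its answer $a$ on that graph. The number of sequences is then at most $\prod_i\sum_a\ell(V_i^a,t-1)$, and the $i$th factor is at most $\ell(V_i,t)$.

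A deterministic strategy is thus correct with probability at most $(1-1/v)^v\le1/e$. Averaging over the coins proves (b).

Part (c). Let $t=\lfloor\frac13\log n\rfloor-2$ and $m=2^t+1$. For any $t$ fixed questions on $L_m$, some two switches $1\le a<a'\le m$ belong to the same questions. Then $F_{\{a\}}$ and $F_{\{a,a'\}}$ give the same answers.

Let $V$ consist of the $F_A$ with $|A|\le2$, and take $v=|V|\le(m+1)^2$ copies as before. They have at most $(m+1)^3\le n$ switches. Fixed questions produce at most $(v-1)^v$ sequences of answers on the $v^v$ equally likely candidates. Averaging over the coins proves (c). ∎

## 11. CONCLUSIONS

For arbitrary lists of possible images, the least expected number of samples needed to infer an isomorphism without error lies between $h$ and $h+O(\sqrt{\log n})$. The upper bound is attained in polynomial time by an algorithm which is not told $h$ and does not compute it. The largest gap between the counting bound and the true data complexity, over all systems of lists on $n$ elements, is $\Theta(\sqrt{\log n})$. For deterministic algorithms, or for questions chosen in advance, it is $\Theta(\log n)$.

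The result is asymptotic. The constant in Theorem 2 has not been optimized, and is too large to give a saving at practical sizes. The examples of Theorem 3 have $h\le1$, and we have not determined whether the full additive term is needed when $h$ is large.
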